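# Optimal Mixing Topologies for Private Messaging with Many Servers: The Exponent of Links plus Noise at Every Fixed Depth

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A parallel mixnet spreads its work over many servers, but each link between them exposes a traffic count. Stadium connects two layers of $m$ mixchains completely and hides these counts with Poisson noise. We ask how much any other topology, routing rule and noise distribution can save.

We measure overhead as links plus noise messages, per chain and round. We consider load-balanced networks of ideal mixes with $h$ hops, one message per user and round, and fresh noise that is independent of the users. Fix $h$ and $\epsilon$, and let $m$ be a large power of two. For $(\epsilon,\delta)$-differential privacy over $k\le m^{1/(6h)}$ rounds, the optimal overhead is

$$(mk^{\alpha})^{1/(2h)},\qquad \alpha=1-\tfrac12\left(\tfrac23\right)^{2h-1},$$

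up to factors polylogarithmic in $k/\delta$. For two layers this is $m^{1/2}k^{1/3}$, whereas Stadium's overhead is at least $m$. In the same range, Poisson noise requires overhead $\Omega((mk)^{1/(2h)})$ on every topology, so it is suboptimal at every depth.

## KEYWORDS

anonymous communication, differential privacy, mixnet topology, lower bounds

## 1 INTRODUCTION

Stadium, by Tyagi et al. [1], scales metadata-private messaging by dividing messages among $m$ mixchains. Conversation partners enter at their own input chains and meet at a random output chain. Noise messages hide the volumes on the $m^2$ links in between. Each chain's share of the user traffic shrinks as $m$ grows, but its number of links increases.

Tyagi et al. observe that topologies trade off depth, switch size and quality of mixing, and they analyze one point in this space. Finding the best point is difficult because a designer may choose any graph, let routes depend on both partners, and correlate the noise across the whole network.

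This paper determines the trade-off when the number of chains is large compared with the number of rounds. Table 1 shows the first three depths.

| Layers | $\alpha$ | Optimal overhead | Lower bound for Poisson noise |
|---|---|---|---|
| 2 | $2/3$ | $m^{1/2}k^{1/3}$ | $m^{1/2}k^{1/2}$ |
| 3 | $23/27$ | $m^{1/4}k^{23/108}$ | $m^{1/4}k^{1/4}$ |
| 4 | $227/243$ | $m^{1/6}k^{227/1458}$ | $m^{1/6}k^{1/6}$ |

*Table 1: Links plus noise per chain for $k\le m^{1/(6h)}$, omitting logarithmic factors.*

The result has three caveats. It is asymptotic, and its range excludes Stadium's evaluated setting of 100 chains and $10^4$ rounds. The lower bound charges for links as well as noise. The upper bound covers the observables in Stadium's privacy analysis, which do not include the amount of noise that each individual server submits.

In the model of §2, our contributions are:

- A sparse topology in which routes carry random tags with staggered lifetimes, together with noise at several scales (§4, §5).
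- A lower bound with the same exponent for all topologies, balanced routing rules and noise distributions (§6).
- A proof that no topology lets Poisson noise reach this exponent (§6.4).

## 2 GOALS

### 2.1 Threat Model

The network has layers $0,\dots,h$, each with $m$ chains. Stadium has $h=1$. We treat every chain as an ideal mix that neither drops nor alters messages, which is the purpose of Stadium's verifiable processing. Each user has a public input chain in layer 0 and sends one message per round. A *design* has three parts.

**Topology.** This is a set of links between consecutive layers.

**Routing rule.** For each ordered pair $(i,j)$ of input chains, the rule gives a distribution on pairs of paths from $i$ and $j$ to a common output chain in layer $h$. Partners order themselves, say by public key, and send their messages along these paths to a shared dead-drop. For each $i$, the rule also gives a distribution on paths for an idle user.

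The rule is *$\beta$-balanced* if, for uniformly random $i$ and $j$, each of these paths visits any given chain with probability at most $\beta/m$.

**Noise.** This is any distribution on finite collections of single messages and of pairs that share a dead-drop. Noise is independent of the users. Noise and routes are drawn afresh in each round from the same distributions. The noise is *Poisson* if each path, and each pair of paths, receives an independent Poisson count, as in Stadium.

The adversary's *view* is the count on every link and the numbers of single and double accesses at each output chain [1, §7.1]. The adversary controls all other users, adaptively, and may block user messages before they enter the network. Its own traffic adds a known vector to the view, so we omit it. We neglect accidental dead-drop collisions.

### 2.2 Privacy

Two distributions are *$(\epsilon,\delta)$-close* if every event's probability under either is at most $e^\epsilon$ times its probability under the other, plus $\delta$.

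**Definition 2.1.** A design is *$(\epsilon,\delta)$-private for $k$ rounds* if the following holds for any two honest users, any input chains for them, and any subset of the rounds. The $k$ views when they talk in those rounds are $(\epsilon,\delta)$-close to the views when they are idle in those rounds.

### 2.3 Scalability

The *overhead* of a design is the number of links plus the expected number of noise messages per round, divided by $m$. Links have a real cost in Stadium, whose distribution phase sends hashes over every link in every round.

**Theorem 2.2.** *Fix $h\ge1$, $\beta\ge1$ and $\epsilon>0$, and let $\alpha=1-\frac12(\frac23)^{2h-1}$. There are $c,C>0$ such that the following hold for all large $m$, all $2\le k\le m^{1/(6h)}$ and all $0<\delta\le1/2$.*

*(a) If $m$ is a power of two, some 1-balanced design is $(\epsilon,\delta)$-private for $k$ rounds with overhead at most $C(mk^\alpha)^{1/(2h)}\log^2(k/\delta)$.*

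*(b) Every $\beta$-balanced design that is $(\epsilon,\delta)$-private for $k$ rounds has overhead at least $c(mk^\alpha)^{1/(2h)}/(\log k)^C$.*

*(c) If the design in (b) uses Poisson noise, its overhead is at least $c(mk)^{1/(2h)}$.*

Throughout, $\log$ is base 2, and constants depend only on $h,\beta,\epsilon$. The values of $c$ and $C$ may change between occurrences.

## 3 ROUTING OVERVIEW

**Unfolding.** Follow Alice's message from $i$ to the output chain, and then follow Bob's backwards to $j$. The result is one path with $L=2h$ hops. It lies in the *unfolded network*, which joins the real network to its mirror image. An *interval* is a nonempty set of consecutive hops in $[1,L]$.

With overhead $d$, a typical pair $(i,j)$ is joined by at most about $W=d^L/m$ unfolded paths, counted with noise multiplicities. Theorem 2.2 says that this redundancy supports about $W^{1/\alpha}$ private rounds, and at most about $W$ with Poisson noise.

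**The two-layer case.** Let the partners meet in a group of $k^{1/3}$ output chains, determined by half of the address bits of each. Put noise of scale $k^{1/6}$ on each link. Add noise of scale $k^{1/2}$ from each input chain to each group that it uses, spread randomly over the group.

The adversary can sum Alice's links into the group, or correlate them with Bob's. A conversation shifts either statistic by about 1, and both fluctuate by at least about $\sqrt k$. At greater depth, every subset of hops gives such a test, and the design must defeat all of them.

## 4 DESIGN

### 4.1 Tag Lengths

Start with the interval $[1,L]$. While it has at least two hops, do one of three things with equal probability: stop, delete its first hop, or delete its last hop. Also stop on reaching a single hop. Let $\omega_I$ be the probability of stopping at $I$.

For a set $S$ of hops, define

$$g_S(I)=\begin{cases}0&\text{if } I\cap S=\emptyset,\\ 2&\text{if } |I\cap S|=1\text{ and }|I|\ge2,\\ 1&\text{otherwise.}\end{cases}$$

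**Lemma 4.1.** *For every nonempty $S$, $\sum_I\omega_Ig_S(I)\ge1$.*

*Proof.* We show by induction on length that the expected final value is at least 1 from any interval $I$ that meets $S$. For a single hop it equals 1. If $|I\cap S|\ge2$, both shorter intervals meet $S$, which gives at least $(1+1+1)/3$. If $|I\cap S|=1$, one of them does, which gives at least $(2+1+0)/3$. □

Let $n=\log m$. Set $y_I=\lceil\omega_I\log k\rceil$ for $|I|\ge2$, and $s_a=\frac12\omega_{\{a\}}\log k$ for each hop $a$. The process reaches a single hop with probability $(2/3)^{L-1}$, so

$$\gamma:=\sum_I y_I+\sum_a s_a=\alpha\log k+O(1).$$

The numbers $(n+\gamma)/L-s_a$ sum to the integer $n+\sum y_I$. Round them up or down to integers $\lambda_a$ with the same sum. Since $\log k\le n/(3L)$ and $m$ is large, every $\lambda_a\ge\sum y_I$.

### 4.2 Route Selection

Chains have $n$-bit labels. Partners choose their unfolded path as follows.

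> **Algorithm 1: Route Selection**
> 1. For each interval $I$ with $|I|\ge2$, draw a shared uniform *tag* $r_I$ of $y_I$ bits. Start from the label $i$.
> 2. At hop $a$, delete $\lambda_a$ bits: the tags whose intervals end at $a$, and the next bits of $i$.
> 3. In their place insert $\lambda_a$ bits: the tags whose intervals start at $a$, and the next bits of $j$.

Exactly $n$ bits of $i$ are deleted and $n$ bits of $j$ are inserted. We fix the bit layout so that the last label is $j$. Every label is uniform when $i$ and $j$ are, so the rule is 1-balanced.

Let $\mathcal T_a$ be the set of intervals with at least two hops that contain $a$. A link in hop $a$ is specified by some *address bits* from $i$ and $j$, and by the tags in $\mathcal T_a$. There are $m2^{\lambda_a}$ such links.

The real topology contains all these links, with the second half mirrored back. It also contains *straight* links, from each chain $v$ to chain $v$ in the next layer. Idle users go straight.

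### 4.3 Noise Generation

Set $p=\lceil\ln(C_0k/\delta)\rceil$ and $\Lambda=C_0p$, for a large constant $C_0$. A *counter of scale $\theta$* is an independent negative binomial variable with shape $2p$ and mean $2p\theta$.

The *detour* through a real link $(u,v)$ is a single message that goes straight to $u$, crosses the link, and continues straight from $v$. For a set $B$ of intervals, write $y(B)=\sum_{I\in B}y_I$.

> **Algorithm 2: Noise Generation**
> 1. For each hop $a$, each $B\subseteq\mathcal T_a$, and each value of the address bits and the tags in $B$, draw a counter of scale $\theta_{a,B}=\Lambda2^{s_a+y(\mathcal T_a\setminus B)}$. Send that many detours, each choosing the remaining tags uniformly.
> 2. For each label $v$, draw two counters of scale $\Lambda\sqrt k$. Send those numbers of straight singles and straight pairs through $v$.

For each $(a,B)$, step 1 sends $2p\Lambda m2^{\lambda_a+s_a}$ messages in expectation. Also $2^{\lambda_a+s_a}=O((mk^\alpha)^{1/L})$. Step 2 and the links cost less, so the overhead is as stated in Theorem 2.2(a).

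## 5 PRIVACY ANALYSIS

Let $\eta=\sqrt p/(\Lambda\sqrt k)$. Call two distributions *near* if they are $(O(\eta),O(e^{-p}))$-close, with constants that depend only on $h$. Nearness survives post-processing, mixing, and a bounded number of transitive steps. Appendix A proves the following.

**Lemma 5.1.** *A counter $X$ of scale $\Lambda\sqrt k$ is near $X+1$.*

**Lemma 5.2.** *Fix $i$, $j$ and a set of hops. Draw a path by Algorithm 1, and add to the noise one detour through its link in each of those hops. The resulting view is near that of the noise alone.*

*Proof of Theorem 2.2(a).* A single message along $v_0,\dots,v_h$ contributes the same view as the detours through its $h$ links, minus straight singles through $v_1,\dots,v_{h-1}$. Joining two singles into a pair at output chain $o$ has the same effect as adding a straight pair through $o$ and removing two straight singles through $o$.

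A conversation therefore equals the detours of Lemma 5.2 together with $O(h)$ unit changes to the counters of step 2. Condition on the tags and remove these changes by Lemma 5.1. Then remove the detours by Lemma 5.2. The same argument applies if a partner's message is blocked. An idle message is itself a unit change to a counter of step 2. Thus the talking and idle views of one round are both near the noise alone.

By [2, Theorem 3.20], $k$ adaptively composed $(\epsilon_0,\delta_0)$-close steps are close with parameters

$$\epsilon_0\sqrt{2k\ln(2/\delta)}+k\epsilon_0(e^{\epsilon_0}-1)\quad\text{and}\quad k\delta_0+\delta/2.$$

Here these are $O(1/C_0)$ and $\delta/2+O(\delta/C_0)$. Choose $C_0$ large. □

## 6 LOWER BOUND

Our adversary is passive and uses only link counts. We work with the Hellinger distance, $\mathrm{Hel}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. It is a metric and contracts under post-processing. Its square is at most the KL divergence in nats, and at most twice the probability of disagreement in any coupling. By Cauchy–Schwarz,

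$$(\mathbb E_Pf-\mathbb E_Qf)^2\le2\,\mathrm{Hel}^2(P,Q)\,(\mathbb E_Pf^2+\mathbb E_Qf^2).\tag{1}$$

Let $P$ and $Q$ be the one-round views for talking and idling. Privacy gives $\sum\min(P^{\otimes k},Q^{\otimes k})\ge e^{-\epsilon}/2$. This overlap is at most $(1-\mathrm{Hel}^2(P,Q)/2)^k$. Hence, for every $i$ and $j$,

$$\mathrm{Hel}^2(P,Q)\le C/k.\tag{2}$$

### 6.1 Removing Heavy Chains

Let $d$ be the overhead, and choose $i,j$ independently and uniformly. Copy each link count into both halves of the unfolded network. Let $X$ be the resulting vector of noise counts.

A conversation adds a vector $U$ with at most two units per hop. Its support contains a path $\pi$ from $i$ to $j$.

Give link $e$ the weight $A(e)=1+\mathbb EX_e$. The total weight is at most $Lmd$. Delete every node whose incident links weigh more than $\Delta=20L\beta d$ in total. At most $m/(10\beta)$ nodes are deleted, so by balance $\pi$ survives with probability at least $0.9$. From now on, paths are taken in this pruned network. Its degrees are at most $\Delta$.

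Let $\Gamma$ be the set of links on paths from $i$ to $j$. Let $W$ be the total weight of these paths, where a path's weight is the product of its link weights. Then

$$0.9\le\mathbb EW\le W_0:=\Delta^L/m.$$

In particular, $\Delta\ge0.9k^3$. We must bound $W_0$ from below. We may assume $W_0\le k$, since otherwise (b) and (c) both hold.

Given $i$, a fixed link belongs to $\Gamma$ for at most $\Delta^{L-1}$ values of $j$. The same holds with $i$ and $j$ exchanged. An idle route is independent of the other user's input chain. So the idle messages touch $\Gamma$ with probability $O(W_0/\Delta)=O(1/k)$.

### 6.2 Separating the Hops

Let $N=(N_1,\dots,N_L)$ be $X$ restricted to $\Gamma$, split by hop. These vectors may be strongly dependent. The adversary can remove nearly all of the dependence by conditioning on a sample of links that the users rarely touch.

**Lemma 6.1.** *There is a random set of links, independent of $(i,j,X)$ and the users' routes, that contains each fixed link with probability $O(1/k)$ and has the following property. If $Z$ records the sampling choices and the values of $X$ on this set, then*

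$$\sum_{a=2}^L I(N_a;N_1,\dots,N_{a-1}\mid i,j,Z)\le L/k.$$

*Proof.* For each $a\ge2$, let $R_a=\lceil mk^2/\Delta^{a-1}\rceil$. Choose $r$ uniformly from $\{0,\dots,R_a-1\}$, and choose $r$ independent uniform sources $i_1,\dots,i_r$. Include every link in a hop before $a$ that is reachable from one of them. A fixed such link is reachable from at most $\Delta^{a-2}$ sources. It is therefore included with probability at most $k^2/\Delta=O(1/k)$.

Fix $a$ and $j$. Let $\Phi_x$ be the noise on the links before hop $a$ that are reachable from source $x$. Let $\Psi$ be the noise on the links of hop $a$ from which $j$ is reachable. A nonnegative integer variable with mean $\mu$ has entropy at most $1+\mu$ nats. So $\Psi$ has entropy at most $\Delta^{L-a+1}$.

Let $Z'$ contain the samples for the other values of $a$. Extend the sequence of sources to length $R_a$ and condition on it. The chain rule gives

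$$\sum_{r=0}^{R_a-1}I(\Psi;\Phi_{i_{r+1}}\mid Z',\Phi_{i_1},\dots,\Phi_{i_r})\le\Delta^{L-a+1}.$$

The source $i$ is distributed like $i_{r+1}$. Thus $I(\Psi;\Phi_i\mid i,j,Z)\le\Delta^{L-a+1}/R_a\le W_0/k^2\le1/k$. Finally, $N_a$ is a function of $\Psi$, and $N_1,\dots,N_{a-1}$ are functions of $\Phi_i$. □

Given $(i,j,Z)$, let $N^\perp$ have independent hops with the same marginals as $N$. Restrict $U$ to $\Gamma$, and consider these six variables, each jointly with $(i,j)$:

1. $(Z,N^\perp+U)$;
2. $(Z,N+U)$;
3. the sampling choices and the observed counts on the sample and on $\Gamma$, when the users talk;
4. the same observation when they are idle;
5. $(Z,N)$;
6. $(Z,N^\perp)$.

Consecutive variables have squared Hellinger distance $O(1/k)$. The first and last steps use the information bound of Lemma 6.1, and the middle step uses (2). The other two hold because the users rarely touch the sample, and idle users rarely touch $\Gamma$. Therefore

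$$\mathbb E_{i,j,Z}\,\mathrm{Hel}^2(N^\perp+U,\,N^\perp)\le C/k.\tag{3}$$

### 6.3 Hiding One Path

The remaining problem concerns a single pair of endpoints. Appendix B proves the following.

**Theorem 6.2.** *Consider a layered graph with $L\ge2$ hops, one source and one sink. Let its links have weights $A(e)\ge1$, and let $W$ be the total weight of its source-to-sink paths. Let $N$ be a random nonnegative integer vector on the links, with independent hops and $\mathbb EN_e\le A(e)$.*

*Let $U$ be a nonnegative integer vector, independent of $N$, with at most two units per hop. Suppose its support contains a source-to-sink path with probability at least $1/2$. Then, with $\alpha=1-\frac12(\frac23)^{L-1}$ and constants depending only on $L$,*

$$\mathrm{Hel}^2(N+U,N)\ge c\,W^{-1/\alpha}(\log2W)^{-C}.$$

*Proof of Theorem 2.2(b).* Call a link $e$ *good* if $\mathbb E[X_e\mid Z]\le10L\,A(e)$. Given $(i,j)$, the path $\pi$ is independent of $Z$. By Markov's inequality, $\pi$ survives pruning and has only good links with probability at least $0.8$.

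Markov's inequality now gives a value of $(i,j,Z)$ with three properties: this conditional probability is at least $1/2$, $W\le10W_0$, and the squared distance in (3) is $O(1/k)$. Keep only the good links and multiply their weights by $10L$. Theorem 6.2 and $W_0\le k$ yield

$$W_0\ge ck^\alpha/(\log k)^C.$$

The claim follows from $d=(mW_0)^{1/L}/(20L\beta)$. □

### 6.4 Poisson Noise

*Proof of Theorem 2.2(c).* Delete every noise single or pair that touches $\Gamma$ in two different hops. Two fixed links in different hops both belong to $\Gamma$ for at most $\Delta^{L-2}$ pairs $(i,j)$. The expected number of deletions is thus $O(md\,\Delta^{L-2}/m^2)=O(1/k)$.

By Poisson splitting, the remaining noise $N'$ on $\Gamma$ has independent hops given $(i,j)$. By (2) and §6.1, the joint laws of $(i,j,N'+U)$ and $(i,j,N')$ have squared Hellinger distance $O(1/k)$.

Each single or pair adds at most two units to a hop, so each hop has covariance matrix at most $2\,\mathrm{diag}(A)$. For a count vector $Y$, let

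$$f(Y)=\sum_{\text{paths from }i\text{ to }j}\ \prod_{e\text{ in the path}}(Y_e-\mathbb EN'_e).$$

Its mean is 0 at $N'$ and at least $0.9$ at $N'+U$. Given $(i,j,U)$, the factors in each hop have second-moment matrix at most $6\,\mathrm{diag}(A)$. Hence $\mathbb Ef^2\le6^LW_0$ in both cases, and (1) gives $W_0\ge ck$. □

## 7 RELATED WORK

**Private messaging.** The closest work is Stadium [1], which builds on Vuvuzela [3]. We take its dead-drops, observables and privacy goal as our model. Karaoke [4] uses a deeper network with noise between all pairs of servers. XRD [5] avoids a privacy budget by having each user send about $\sqrt m$ messages, which places it outside our model. Our two-layer routes share its idea of pairwise intersecting sets of chains.

**Mixnets.** Danezis [6] studied sparse topologies, and Borisov [7] analyzed traffic analysis of parallel mixing. Ando, Lysyanskaya and Upfal [8] construct differentially private onion routing with polylogarithmic depth. Ingo, Druschel and Garg [9] analyze uniform routing in which honest users supply the cover.

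The anonymity trilemma [10] and the bounds surveyed in [11] relate dummy traffic to latency. To our knowledge, no published bound optimizes over topologies and noise distributions as a function of both $m$ and $k$.

**Techniques.** Negative binomial padding appears in [12]. Lemma 6.1 adapts the conditioning argument of Montanari [13] and of Raghavendra and Tan [14]. Arias-Castro et al. [15] study detection of a path among independent, identically distributed observations, including path distributions that are hard to detect. In Theorem 6.2, the designer also chooses the graph and the joint noise within each hop.

## 8 CONCLUSION

In the model of §2 and for $k\le m^{1/(6h)}$, we have determined the least overhead of a private mixnet up to logarithmic factors, at every fixed depth. Attaining it requires noise that is not Poisson. We do not determine the optimum for larger $k$, or for designs whose links are free.

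## A PRIVACY PROOFS

### A.1 Counters

Suppose $P$ has density $1+\xi$ with respect to $Q$, where $\|\xi\|_{L^p(Q)}\le\zeta\le1/10$. The event $|\xi|>e\zeta$ has $Q$-probability at most $e^{-p}$. By Hölder's inequality, its $P$-probability is at most $2e^{-p}$. So $P$ and $Q$ are $(O(\zeta),2e^{-p})$-close, and it suffices to bound $L^p$ norms.

*Proof of Lemma 5.1.* Put $r=2p$. A counter $X$ of scale $\theta$ has mass function

$$\nu_r(x)=\binom{x+r-1}{x}\frac{\theta^x}{(1+\theta)^{x+r}}.$$

The law of $X+1$ has density $1+\xi$ with respect to it, where the *score* $\xi$ has mean zero and

$$\xi(x)=\frac1\theta\cdot\frac{x}{x+r-1}-\frac{r-1}{x+r-1}.$$

We have $\nu_r(x)\prod_{t=1}^p\frac{r-t}{x+r-t}=(1+\theta)^{-p}\nu_{r-p}(x)$. Each factor of the product is at least $\frac12\cdot\frac{r-1}{x+r-1}$. Summing over $x$ shows that $\|\frac{r-1}{X+r-1}\|_p\le2/(1+\theta)$. Hence

$$\|\xi\|_p\le3/\theta.\tag{4}$$

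Take $\theta=\Lambda\sqrt k$. □

### A.2 Detours

*Proof of Lemma 5.2.* Let $Q_a$ be the operator on distributions of views that adds the detour in hop $a$. It is a function of the tags in $\mathcal T_a$, and these operators commute.

For $B\subseteq\mathcal T_a$, let $Q_{a,B}$ be its average over the tags outside $B$. Applying $Q_{a,B}$ to the noise increments one counter of scale $\theta_{a,B}$. Denote that counter's score by $\xi_a(r_B)$.

Let $\mathbb E_I$ average over the tag $r_I$, and put $\Pi_B=\prod_{I\in B}(1-\mathbb E_I)$. The Efron–Stein decomposition gives

$$Q_a=1+\sum_{B\subseteq\mathcal T_a}\Pi_B(Q_{a,B}-1).$$

Multiply over the chosen hops and average over the tags. Apart from the identity, there is one term for each nonempty subset $S$ of these hops and each choice of $(B_a)_{a\in S}$.

The counters are independent. So this term contributes $\mathbb E[\phi\mid\text{view}]$ to the density of the new view with respect to the noise alone, where

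$$\phi=\mathbb E_{\text{tags}}\prod_{a\in S}(\Pi_{B_a}\xi_a)(r_{B_a}).$$

There are $O(1)$ terms, and conditional expectation contracts $L^p$. It suffices to show $\|\phi\|_p=O(\eta)$.

If an interval belongs to exactly one $B_a$, averaging over its tag gives $\phi=0$. Assume that none does. The tuple $(r_{B_a})_{a\in S}$ is uniform on a set of size $2^{y(\bigcup B_a)}$. The $\Pi_{B_a}$ are orthogonal projections. So $\phi$ is a multilinear form in the scores whose coefficient vector has Euclidean norm at most $2^{-y(\bigcup B_a)/2}$.

Martingale differences satisfy $\|\sum D_t\|_p^2\le(p-1)\sum\|D_t\|_p^2$ for $p\ge2$ [16]. Apply this once for each hop in $S$, and use (4):

$$\|\phi\|_p\le\left(\frac{3\sqrt p}{\Lambda}\right)^{|S|}2^{-E/2},\qquad E=y\Big(\bigcup_aB_a\Big)+2\sum_{a\in S}\big(s_a+y(\mathcal T_a\setminus B_a)\big).$$

Consider an interval $I$ with $|I|\ge2$. If it meets $S$ exactly once, it belongs to no $B_a$ and contributes $2y_I$ to $E$. If it meets $S$ more often, it contributes at least $y_I$. Each $a\in S$ also contributes $2s_a=\omega_{\{a\}}\log k$.

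Thus $E\ge\log k\cdot\sum_I\omega_Ig_S(I)\ge\log k$ by Lemma 4.1. Since $\Lambda\ge3\sqrt p$, we get $\|\phi\|_p\le3\eta$. □

## B PROOF OF THEOREM 6.2

We build a test statistic with mean shift at least $(\log2W)^{-C}$ and second moment at most $W^{1/\alpha}(\log2W)^C$, up to constants. Call the source $i$ and the sink $j$. Discard all links that lie on no path between them.

### B.1 Typical Paths

Let $W(u,w)$ be the total weight of the paths from $u$ to $w$. It is either 0 or in $[1,W]$.

Suppose each interval $I$ is assigned a power of two $T_I$. A pair $(u,w)$, with $u$ at the start of $I$ and $w$ at its end, is *$I$-typical* if

$$T_I\le W(u,w)<2T_I.$$

A path from $i$ to $j$ is *typical* if all its pairs of distinct nodes are. By the pigeonhole principle, we can choose the $T_I$ so that $U$ contains a typical path with probability at least

$$\vartheta=\tfrac12(\log2W)^{-L^2}.$$

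### B.2 Choosing the Hops to Observe

A *block* is an interval of one of the four kinds in Table 2. Its unobserved hops form its *gap* $G$. Let $\tau=2/3$.

| Kind | Interval $I$ | Observed hops | Price | Flow |
|---|---|---|---|---|
| Single | $\{a\}$ | $a$ | $T_I$ | 4 if $a\in\{1,L\}$, else 2 |
| Prefix | $[1,b]$, $b\ge2$ | $b$ | $T_I/T_G^2$ | $3\tau^{b-1}$ |
| Suffix | $[a,L]$, $a<L$ | $a$ | $T_I/T_G^2$ | $3\tau^{L-a}$ |
| Bridge | $[a,b]$, $b\ge a+2$ | $a,b$ | $T_{I\setminus a}T_{I\setminus b}/T_G^3$ | $\tau^{b-a-1}$ |

*Table 2: Blocks.*

**Lemma B.1.** *Some partition of $[1,L]$ into blocks has product of prices at most $W^{1/\alpha-1}$.*

*Proof.* Treat a block $[a,b]$ as an arc from $a-1$ to $b$ that carries the listed flow. The inflow at vertex 1 is 4. At a vertex $2\le t<L$ it is

$$2+\sum_{s=1}^{t-2}\tau^s+3\tau^{t-1}=4.$$

By symmetry, the outflow at each of these vertices is also 4. The inflow at $L$ is $6+3\sum_{s=1}^{L-1}\tau^s=12\alpha$. So we have a flow of value $12\alpha$ from 0 to $L$. It decomposes into paths, and each path is a partition into blocks.

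Sum the logarithms of the prices, weighted by flow. For an interval $J$ of length $s$, the coefficient of $\log T_J$ is as follows.

- If $J$ contains neither 1 nor $L$, it is $2-3\tau=0$ for $s=1$, and $2\tau^{s-1}-3\tau^s=0$ for $s\ge2$.
- If $J$ contains exactly one of them, it is $4-6\tau=0$ for $s=1$, and $3\tau^{s-1}+\tau^{s-1}-6\tau^s=0$ for $s\ge2$.
- If $J=[1,L]$, it is $6\tau^{L-1}=12(1-\alpha)$.

The average over partitions of the logarithm of the product is therefore $(1/\alpha-1)\log T_{[1,L]}$. Finally, $T_{[1,L]}\le W$. □

Fix such a partition.

### B.3 Removing Correlated Noise

**Lemma B.2.** *Let $y$ be a random vector with $\mathbb Ey_v^2\le\sigma^2$ for all $v$, and let $\rho>0$. There is a matrix $P$, entrywise within $\rho$ of the identity, such that $\mathbb E(x^\top Py)^2\le\sigma^2\|x\|^2/\rho$ for every fixed $x$.*

*Proof.* Let $\Sigma=\mathbb Eyy^\top$, $\lambda=\sigma^2/\rho$ and $P=\lambda(\lambda\,\mathrm{Id}+\Sigma)^{-1}$. Then $0\preceq\mathrm{Id}-P\preceq\Sigma/\lambda$. So the diagonal entries of $\mathrm{Id}-P$, and hence all its entries, are at most $\rho$ in absolute value. Also $P\Sigma P\preceq\lambda\,\mathrm{Id}$. □

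Set $\rho=\vartheta4^{-L}/8$. For observed counts $Y$, define

$$z_e=\min(Y_e,4A(e))-\mathbb E\min(N_e,4A(e)).$$

We build the statistic using a *reference law* for $z$: take $Y=N$, and then add an independent uniform sign to each $z_e$. Under this law the hops are independent and $|z_e|\le5A(e)$. All expectations in §B.4 use this law.

### B.4 The Statistic

For each block $I$ and each $I$-typical pair $(u,w)$, we define a statistic $M(u,w)$. It is linear in each observed hop of $I$ and satisfies

$$\mathbb EM(u,w)^2\le C\rho^{-1}\,T_I\cdot\mathrm{price}(I).\tag{5}$$

**Singles.** Take $M=z_{uw}$. Then $|M|\le10T_I$.

**Prefixes and suffixes.** For a prefix, sum $z_{vw}$ over the links $(v,w)$ for which $(i,v)$ is $G$-typical. Then $|M|\le5W(i,w)/T_G\le10T_I/T_G$. Suffixes are symmetric.

**Bridges.** Let $I=[a,b]$, and write $T_b$ for $T_{\{b\}}$. Let $V$ contain the nodes $v$ for which $(u,v)$ is a link and $(v,w)$ is $(I\setminus a)$-typical. Let $V'$ contain the nodes $v'$ for which $(u,v')$ is $(I\setminus b)$-typical and $(v',w)$ is $\{b\}$-typical.

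On $V\times V'$, let $K(v,v')$ indicate that $(v,v')$ is $G$-typical. Put

$$x_{v'}=\sum_{v\in V}z_{uv}K(v,v'),\qquad y_{v'}=z_{v'w}.$$

Counting weighted paths gives

$$|x_{v'}|\le\frac{10T_{I\setminus b}}{T_G},\qquad |y_{v'}|\le10T_b,\qquad |V'|\le\frac{2T_I}{T_{I\setminus b}T_b}.$$

It also shows that each row of $K$ sums to at most $D=2T_{I\setminus a}/(T_GT_b)$.

Apply Lemma B.2 to $y$ with accuracy $\rho/D$, and set $M=x^\top Py$. The coefficient matrix $KP$ is entrywise within $\rho$ of $K$. Since $x$ and $y$ are independent,

$$\mathbb EM^2\le C|V'|\left(\frac{T_{I\setminus b}}{T_G}\right)^2\frac{T_b^2D}{\rho}\le\frac C\rho\cdot\frac{T_I\,T_{I\setminus a}\,T_{I\setminus b}}{T_G^3}.$$

This proves (5).

**Joining the blocks.** Start with $F_0(i)=1$. Let $I$ be the $t$-th block and $w$ a node at its end. Let $\mathcal N$ be the set of nodes $u$ for which $(u,w)$ is $I$-typical. Apply Lemma B.2 with accuracy $\rho$ to the vector $(M(u,w))_{u\in\mathcal N}$, and use the resulting matrix $P$ to define

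$$F_t(w)=\sum_{u,u'\in\mathcal N}F_{t-1}(u)\,P(u,u')\,M(u',w).$$

Different blocks use independent hops, so

$$\mathbb EF_t(w)^2\le C\rho^{-2}\,T_I\,\mathrm{price}(I)\sum_{u\in\mathcal N}\mathbb EF_{t-1}(u)^2.$$

Let $f$ be the value at $j$ after the last block. Unrolling the recursion gives a sum over sequences of block endpoints whose consecutive pairs are typical. Each such sequence accounts for path weight at least $\prod T_I$, so there are at most $W/\prod T_I$ of them. By Lemma B.1,

$$\mathbb Ef^2\le C\rho^{-2L}W^{1/\alpha}.\tag{6}$$

### B.5 Comparison

**Second moments.** Let $\Sigma_a$ be the second-moment matrix of $z$ on hop $a$ when $Y=N$. Under the reference law this matrix is $\Sigma_a+\mathrm{Id}$.

Now take $Y=N+U$ and condition on $U$. The hops remain independent, and $z$ changes on each hop by a vector of norm at most 2. Its second-moment matrix is therefore at most $8(\Sigma_a+\mathrm{Id})$.

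Since $f$ is linear in each observed hop, $\mathbb Ef^2$ is a quadratic form in the tensor product of these matrices. So (6) holds for both $Y=N$ and $Y=N+U$, with an extra factor of at most $8^L$.

**Means.** When $Y=N$, the mean of $f$ is zero. When $Y=N+U$, its conditional mean given $U$ is obtained by replacing each $z_e$ with $\mu_e=\mathbb E[z_e\mid U]$. We have $0\le\mu_e\le U_e$. If $U_e\ge1$, then $\mu_e\ge1/2$, because $N_e\le3A(e)$ with probability at least $2/3$.

A monomial of $f$ selects one link in each observed hop. This selection determines both endpoints of every block. Its coefficient is thus either zero or a single product of at most $2L$ factors, each within $\rho$ of 0 or 1.

Since $\rho\le1/(4L)$, every coefficient is at least $-2\rho$. For the monomial of a typical path, all factors are within $\rho$ of 1, so its coefficient is at least $1/2$. The products $\prod\mu_e$ sum to at most $2^L$ over all monomials. Consequently

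$$\mathbb Ef\ge\vartheta2^{-L-1}-2^{L+1}\rho=\vartheta2^{-L-2}.$$

Inequality (1) now gives

$$\mathrm{Hel}^2(N+U,N)\ge c\,\vartheta^{2L+2}W^{-1/\alpha},$$

which proves Theorem 6.2. □
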